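# Distributed Kalman Filtering under Model Uncertainty: Convergence and Error Guarantees without Local Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider state prediction over a sensor network when each transition of the actual model lies within a Kullback–Leibler tolerance of a linear Gaussian model with nondegenerate noise. Zorzi stated that the least favorable error of his robust diffusion filter converges under local observability and a small tolerance. We give a four-node example in which it diverges at every tolerance. We then analyze information-weighted diffusion with positive self-weights. Convergence to a stable steady state holds at small tolerances if and only if the state is detectable from the sensors whose data reach each node. If the state is observable from those sensors, the largest mean square deviation over the whole ambiguity set converges at every tolerance, provided that the filter starts in steady state or uses a normalized robust step. Finally, for consistent initial covariances and without any observability assumption, we bound the actual errors by the matrices that the nodes compute. The constants in these bounds are sharp.

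## I. Introduction

In a sensor network, each node has to estimate a common state from nearby measurements and from the messages of its neighbors. Diffusion Kalman filters [3] alternate a local update with an average of neighboring estimates. The weights may be scalars, or they may be the matrices given by covariance intersection [4], [5], [6]. With matrix weights and an exactly known model, the coupled Riccati recursions converge when the state matrix is invertible and the network is collectively observable [7]. The paper [8] extends this to general directed graphs and reviews boundedness results under collective detectability.

An uncertain model calls for a robust design. Levy and Nikoukhah [2] allow each transition to differ from the nominal one by a given relative entropy, called the tolerance. Their centralized filter and its least favorable model converge when the tolerance is small [9], [10]. Zorzi [1] combined this filter with scalar diffusion. His main result, Proposition 4.4 of the arXiv version, states that the least favorable error covariance of the network reaches a stable steady state if the tolerance is small and the state is observable from every neighborhood.

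The closest later result known to us is due to Ghion and Zorzi [11], who use matrix weights. They prove that the error is bounded under the centralized least favorable model. They assume a small tolerance, an invertible state matrix, collective observability and strong connectivity, although their bound on the Riccati matrices does not need a small tolerance. They also allow event-triggered communication, which we do not consider. A consensus-based risk-sensitive filter is studied in [12]. The error analyses in [1] and [11] concern one particular model, namely the one designed against the centralized filter.

This paper makes four contributions. The last three concern the matrix-weighted filter with positive self-weights.

1. The convergence statement of [1] is false for scalar weights (Proposition 5.1). Some change of the algorithm is therefore needed.
2. With matrix weights, convergence to a stable steady state holds at small tolerances exactly when the state is detectable from the sensors that reach each node. The range of tolerances is explicit, and neither invertibility nor connectivity is required (Corollary 4.1).
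3. If the state is observable from those sensors, the worst error over all admissible models, including nonlinear and non-Gaussian ones, is bounded at every tolerance. It converges if the filter starts from a steady state, which then always exists. With a normalized robust step it converges from any initial condition (Theorem 4.1).
4. At every tolerance, with consistent initial covariances, the matrices computed by the nodes bound their actual errors with sharp constants. The bound is a weighted average for the original robust step, and holds at each node and time for the normalized one (Theorem 4.2).

The fourth result rests on an inequality which appears to be new: covariance intersection does not increase a one-sided relative entropy between actual and reported errors, even if the fused estimates are correlated and inconsistent.

Two restrictions remain at large tolerances. We do not claim that the original robust step converges from arbitrary initial matrices. Moreover, convergence under the centralized least favorable model is obtained when that model itself settles, a condition that does not involve the communication graph.

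Section II recalls robust filtering, and Section III describes the distributed filters. Section IV contains the convergence results and the error guarantees. Section V gives the example, and Section VI concludes.

## II. Background

The nominal model is
$$x_{t+1}=Ax_t+Bw_t,\qquad y_{k,t}=C_kx_t+D_kv_{k,t},\quad k=1,\dots,N, \tag{1}$$
with $x_t\in\mathbb R^n$, $x_0\sim\mathcal N(\hat x_0,V_0)$ and $V_0>0$. As in [1], the matrices $B$ and $D_k$ are square and invertible. We stack the sensor quantities into $y_t$, $v_t$, $C$ and $D=\operatorname{diag}(D_k)$, and put
$$u_t=\begin{bmatrix}w_t\\ v_t\end{bmatrix},\quad \Gamma_B=[B\;\,0],\quad \Gamma_D=[0\;\,D],\quad Q=BB^\top,\quad R_k=D_kD_k^\top,\quad S_{tot}=\sum_kC_k^\top R_k^{-1}C_k.$$
Nominally, $u_t$ is normalized white Gaussian noise independent of $x_0$.

Let $\tilde{\mathbb E}$ denote expectation under the actual model. Define the *cost* of a random vector $u\in\mathbb R^q$ given a $\sigma$-field $\mathcal P$ as
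$$\mathcal D(u|\mathcal P)=2\,\tilde{\mathbb E}\big[\mathbb D_{KL}\big(\operatorname{law}(u|\mathcal P),\,\mathcal N(0,I)\big)\big].$$
For a tolerance $c>0$, the ambiguity set $\mathbb M_c$ consists of all laws of $(x_0,u_0,u_1,\dots)$ such that $x_0\sim\mathcal N(\hat x_0,V_0)$ and
$$\mathcal D(u_t|\mathcal P_t)\le c\quad\text{for all }t,\qquad \mathcal P_t=\sigma(x_0,u_0,\dots,u_{t-1}). \tag{2}$$
Given the past, $u_t$ and $(x_{t+1},y_t)$ determine each other. Hence $\mathbb M_c$ contains every model whose transitions lie within relative entropy $c/2$ of the nominal ones, the average being taken under the actual law. The factor 2 matches the function $\gamma$ of [1], recalled below.

The cost obeys the chain rule, and by convexity it does not increase when $\mathcal P$ is reduced. If it is finite, then $U=\tilde{\mathbb E}[uu^\top]$ is finite, by the Donsker–Varadhan inequality applied to $\|u\|^2/4$. The maximum entropy property of the Gaussian law and Jensen's inequality then give
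$$\operatorname{tr}U-q-\log\det U^\circ\le\mathcal D(u|\mathcal P),\qquad U^\circ:=\tilde{\mathbb E}[\operatorname{Cov}(u|\mathcal P)]>0. \tag{3}$$

Put $h(s)=s-1-\log s$, and define $\kappa\ge\kappa_n>1$ by
$$h(\kappa)=c,\qquad n\,h(\kappa_n)=c.$$
Since $U^\circ\le U$, inequality (3) gives $\operatorname{tr}h(U)\le\mathcal D(u|\mathcal P)$. Therefore
$$\tilde{\mathbb E}[u_tu_t^\top]\le\kappa I\quad\text{for every model in }\mathbb M_c. \tag{4}$$

For $P>0$, the robust step of [2] is $\Psi(P)=(P^{-1}-\theta I)^{-1}$, where $\theta\in(0,\|P\|^{-1})$ is the unique solution of
$$\gamma(P,\theta):=\operatorname{tr}h\big((I-\theta P)^{-1}\big)=c.$$
Each eigenvalue $s$ of $(I-\theta P)^{-1}$ satisfies $s>1$ and $h(s)\le c$, so
$$P\le\Psi(P)\le\kappa P. \tag{5}$$
The centralized robust filter is $\hat x_{t+1}=A\hat x_t+G_t(y_t-C\hat x_t)$, where
$$G_t=AV_tC^\top(CV_tC^\top+DD^\top)^{-1},\quad P_{t+1}=A(V_t^{-1}+S_{tot})^{-1}A^\top+Q,\quad V_{t+1}=\Psi(P_{t+1}). \tag{6}$$
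We write $\theta_t$ for the parameter used in $\Psi(P_{t+1})$. With $F_t=A-G_tC$ and $\Gamma_t=\Gamma_B-G_t\Gamma_D$, the error $e_t=x_t-\hat x_t$ satisfies
$$e_{t+1}=F_te_t+\Gamma_tu_t,\qquad P_{t+1}=F_tV_tF_t^\top+\Gamma_t\Gamma_t^\top,\qquad \Gamma_t\Gamma_t^\top\ge Q. \tag{7}$$

## III. Distributed Robust Kalman Filter

Let $\mathcal N_k$ be the neighborhood of node $k$, including $k$, and let $S_k=\sum_{l\in\mathcal N_k}C_l^\top R_l^{-1}C_l$. The weights $W=[w_{lk}]$ are nonnegative, vanish for $l\notin\mathcal N_k$, and satisfy $\sum_lw_{lk}=1$. We assume throughout that $w_{kk}>0$.

Each node starts from $\hat x_{k,0}=\hat x_0$ and a matrix $V_{k,0}>0$. Its incremental step is
$$\Sigma_{k,t}=(V_{k,t}^{-1}+S_k)^{-1},\qquad \varphi_{k,t}=\hat x_{k,t}+\Sigma_{k,t}\sum_{l\in\mathcal N_k}C_l^\top R_l^{-1}(y_{l,t}-C_l\hat x_{k,t}). \tag{8}$$
The filter of [1] continues with
$$\hat x_{k,t+1}=A\sum_lw_{lk}\varphi_{l,t},\qquad V_{k,t+1}=\Psi(A\Sigma_{k,t}A^\top+Q). \tag{9}$$

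### A. Information-weighted diffusion step

We study the following filter.

> **Algorithm 1** (node $k$, time $t$).
>
> *Incremental step.* Compute (8).
>
> *Diffusion step.* Compute
> $$Z_{k,t}=\Big(\sum_lw_{lk}\Sigma_{l,t}^{-1}\Big)^{-1},\quad \hat x_{k,t+1}=AZ_{k,t}\sum_lw_{lk}\Sigma_{l,t}^{-1}\varphi_{l,t},\quad P_{k,t+1}=AZ_{k,t}A^\top+Q.$$
>
> *Robust step.* Use one of two rules, the same at all nodes and times:
> - the *Euclidean rule* $V_{k,t+1}=\Psi(P_{k,t+1})$, with parameter $\theta_{k,t}$;
> - the *normalized rule* $V_{k,t+1}=\kappa_nP_{k,t+1}$.

With the Euclidean rule, a step of Algorithm 1 reduces to (9) when all the $\Sigma_{l,t}$ agree. Our proofs allow the measurement sums in $S_k$ and (8) to run over any fixed subset of $\mathcal N_k$. The subset $\{k\}$ gives the uniform-tolerance filter of [11] with transmission at every step.

The normalized rule is $\Psi$ applied in coordinates in which $P_{k,t+1}=I$, and the two rules coincide for $n=1$. It has the form of a fading-memory filter [13]. The connection between such filters and distributional robustness is discussed in [14].

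Let $\mathcal R_k$ be the set of nodes whose messages reach $k$. It is the smallest set that contains $k$ and contains $l$ whenever $w_{lj}>0$ for some $j\in\mathcal R_k$. Define
$$\varrho=\text{the largest modulus of an unobservable eigenvalue of the pairs }\Big(A,\sum_{l\in\mathcal R_k}S_l\Big),\quad k=1,\dots,N,$$
with $\varrho=0$ if all these pairs are observable. Thus $\varrho<1$ means that they are all detectable. Local observability implies $\varrho=0$. So does observability of $(A,C)$ when $W$ is irreducible.

## IV. Least Favorable Performance

Let $\tilde x_{k,t}=x_t-\hat x_{k,t}$. Define $\Lambda_l$ by $\Lambda_lv_t=\sum_{m\in\mathcal N_l}C_m^\top R_m^{-1}D_mv_{m,t}$, so that $\Lambda_l\Lambda_l^\top=S_l$. Under any law of the noise, Algorithm 1 gives
$$\begin{aligned}
\tilde\varphi_{l,t}&:=x_t-\varphi_{l,t}=\Sigma_{l,t}\big(V_{l,t}^{-1}\tilde x_{l,t}-\Lambda_lv_t\big),\\
\tilde z_{k,t}&:=Z_{k,t}\sum_lw_{lk}\Sigma_{l,t}^{-1}\tilde\varphi_{l,t},\\
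\tilde x_{k,t+1}&=A\tilde z_{k,t}+Bw_t .
\end{aligned} \tag{10}$$
Stacking the errors $\tilde x_{k,t}$ into $\tilde\chi_t$, we obtain
$$\tilde\chi_{t+1}=\mathcal A_t\tilde\chi_t+\mathcal B_tu_t, \tag{11}$$
where block $(k,l)$ of $\mathcal A_t$ is $w_{lk}AZ_{k,t}V_{l,t}^{-1}$. The scheme (9) also has the form (11), with blocks $w_{lk}A\Sigma_{l,t}V_{l,t}^{-1}$. In both cases $w_t$ enters through $\mathbf 1\otimes B$.

Write $\mathrm{MSD}_{k,t}=\tilde{\mathbb E}\|\tilde x_{k,t}\|^2$, and let $\overline{\mathrm{MSD}}_t$ be its average over the nodes. We use two performance indices. The first is the worst case over the ambiguity set,
$$\overline{\mathrm{MSD}}^{\,*}_t=\sup_{\mathbb M_c}\overline{\mathrm{MSD}}_t.$$

The second, used in [1], is $\overline{\mathrm{MSD}}_t$ under the centralized least favorable model on $[0,T]$. In that model
$$u_t=H_te_t+K_t^{1/2}\varepsilon_t,$$
where $\varepsilon_t$ is normalized white Gaussian noise independent of $x_0$. The coefficients are computed backward from $Y_{T+1}=0$:
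$$\begin{aligned}
X_{t+1}&=Y_{t+1}+\theta_tI, & K_t&=(I-\Gamma_t^\top X_{t+1}\Gamma_t)^{-1},\\
H_t&=K_t\Gamma_t^\top X_{t+1}F_t, & Y_t&=F_t^\top X_{t+1}F_t+H_t^\top K_t^{-1}H_t .
\end{aligned} \tag{12}$$
The matrices $Y_t$ and $H_t$ are called $\Omega_t^{-1}$ and $\Gamma_{H_t}$ in [1]. Put $\check F_t=F_t+\Gamma_tH_t$. The covariance $\mathcal Q_t$ of $(\tilde\chi_t,e_t)$ then satisfies
$$\mathcal Q_{t+1}=\mathcal F_t\mathcal Q_t\mathcal F_t^\top+\mathcal G_t\mathcal G_t^\top,\qquad
\mathcal F_t=\begin{bmatrix}\mathcal A_t&\mathcal B_tH_t\\0&\check F_t\end{bmatrix},\quad
\mathcal G_t=\begin{bmatrix}\mathcal B_t\\ \Gamma_t\end{bmatrix}K_t^{1/2}.$$

For quantities that depend on $T$, limits are taken as $\min(t,T-t)\to\infty$. This includes convergence over the intervals $[\alpha T,\beta T]$ of [1]. The conclusion sought there is the following.

**Property (C).** The matrices $\mathcal F_t$ and $\mathcal G_t$ converge, the limit $\bar{\mathcal F}$ is Schur stable, and $\mathcal Q_t$ converges to the unique solution of $\bar{\mathcal Q}=\bar{\mathcal F}\bar{\mathcal Q}\bar{\mathcal F}^\top+\bar{\mathcal G}\bar{\mathcal G}^\top$. In particular, $\overline{\mathrm{MSD}}_t$ converges.

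We omit the further assertion $\bar{\mathcal Q}>0$ of [1]. It fails for both filters when two columns of $W$ agree, because two nodes then make the same prediction.

### A. Convergence analysis

We say that the least favorable model *settles* if $G_t$, $H_t$ and $K_t$ are bounded uniformly in $t$ and $T$, if they converge, and if the limit of $\check F_t$ is Schur stable. We begin with a criterion for this.

**Proposition 4.1.** For every $c$ and $T$, the recursion (12) is well defined and $K_t>0$. Under the least favorable model, the covariance of $(u_0,\dots,u_T)$ given $x_0$ is at least $I$. The model settles if $V_t$ converges and the limit of $J_t:=V_tF_t^\top P_{t+1}^{-1}$ is Schur stable.

*Proof.* We show by backward induction that $0\le Y_t<V_t^{-1}$, and we put $\Xi_t=(V_t^{-1}-Y_t)^{-1}$. The claim holds at $T+1$. If it holds at $t+1$, then
$$0<X_{t+1}=P_{t+1}^{-1}-\Xi_{t+1}^{-1}<P_{t+1}^{-1}.$$

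Take $(e,u)\sim\mathcal N(0,\operatorname{diag}(V_t,I))$ and $e^+=F_te+\Gamma_tu$. By (7), $e^+\sim\mathcal N(0,P_{t+1})$. Multiply the density of $(e,u)$ by $\exp(\tfrac12e^{+\top}X_{t+1}e^+)$ and normalize. The result is a nondegenerate Gaussian law, under which $e^+$ has covariance $\Xi_{t+1}$. The $u$-block of its precision matrix is $I-\Gamma_t^\top X_{t+1}\Gamma_t$. Hence $K_t>0$ and $Y_t\ge0$.

Completing the square gives
$$\|u\|^2-e^{+\top}X_{t+1}e^+=(u-H_te)^\top K_t^{-1}(u-H_te)-e^\top Y_te. \tag{13}$$
Under the new law, $e$ therefore has precision $V_t^{-1}-Y_t$, which must be positive definite. This completes the induction. Moreover, $u$ given $e$ has law $\mathcal N(H_te,K_t)$, so
$$\Xi_{t+1}=\check F_t\Xi_t\check F_t^\top+\Gamma_tK_t\Gamma_t^\top. \tag{14}$$
The multiplication does not change the law of $e$ given $e^+$. This yields a recursion of the type used in fixed-interval smoothing:
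$$\Xi_t=V_t-J_tP_{t+1}J_t^\top+J_t\Xi_{t+1}J_t^\top,\qquad \Xi_{T+1}=V_{T+1}. \tag{15}$$

Summing (13) over $t$ shows that the density of $(u_0,\dots,u_T)$ given $x_0$ is proportional to
$$\exp\Big(-\tfrac12\sum_{t=0}^T\big(\|u_t\|^2-\theta_t\|e_{t+1}\|^2\big)\Big).$$
Each $e_{t+1}$ is affine in the noise. Hence the precision is at most $I$, which proves the second assertion.

Under the last hypothesis, $G_t$ and $P_t$ converge, and the products $J_t\cdots J_{t+j}$ decay geometrically in $j$, uniformly in $t$. Unrolling (15) shows that $\Xi_t$ is uniformly bounded and converges, with limit $\bar\Xi\ge Q$. Thus $X_{t+1}$ converges, and $X_{t+1}\le(1-\epsilon)P_{t+1}^{-1}$ for a fixed $\epsilon>0$. Since $\Gamma_t^\top P_{t+1}^{-1}\Gamma_t\le I$, we get $I\le K_t\le\epsilon^{-1}I$. So $K_t$ and $H_t$ are bounded and converge. In the limit, (14) gives $\bar\Xi-\check F\bar\Xi\check F^\top\ge Q>0$, where $\check F=\lim\check F_t$. Hence $\check F$ is Schur stable. ∎

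We turn to the network. For a tuple $\mathbf V=(V_1,\dots,V_N)$ of positive definite matrices, define
$$r_k(\mathbf V)=A\Big(\sum_lw_{lk}(V_l^{-1}+S_l)\Big)^{-1}A^\top+Q.$$
Then $P_{k,t+1}=r_k(\mathbf V_t)$, where $\mathbf V_t=(V_{k,t})_k$. The map $r=(r_k)_k$ preserves the componentwise order. We use the Thompson metric
$$d(\mathbf V,\mathbf V')=\min\{\epsilon\ge0:\ e^{-\epsilon}\mathbf V\le\mathbf V'\le e^{\epsilon}\mathbf V\},$$
which is complete and induces the usual topology [15]. Contraction arguments for centralized Riccati maps appear in [16], [9].

**Proposition 4.2.**

(a) Let $\lambda\in[0,1)$. If $(1-\lambda)r_k(\mathbf V)\le Q$ and $(1-\lambda)r_k(\mathbf V')\le Q$ for all $k$, then $d(r(\mathbf V),r(\mathbf V'))\le\lambda\,d(\mathbf V,\mathbf V')$.

(b) For all $P,P'>0$, we have $d(\Psi(P),\Psi(P'))\le(2\kappa-1)\,d(P,P')$.

*Proof.* (a) Let $\epsilon=d(\mathbf V,\mathbf V')$, $P=r_k(\mathbf V)$ and $P'=r_k(\mathbf V')$. From $V_l^{-1}+S_l\le e^\epsilon(V_l'^{-1}+S_l)$ we get $P-Q\ge e^{-\epsilon}(P'-Q)$. By convexity of the exponential,
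$$P\ge e^{-\epsilon}P'+(1-e^{-\epsilon})Q\ge(1-\lambda+\lambda e^{-\epsilon})P'\ge e^{-\lambda\epsilon}P'.$$
The same holds with $P$ and $P'$ exchanged.

(b) Let $\epsilon=d(P,P')$, and let $\theta,\theta'$ be the two parameters. The function $\gamma$ increases with each eigenvalue of $\theta P$. Hence $\gamma(P',e^{-\epsilon}\theta)\le c$, and so $\theta'\ge e^{-\epsilon}\theta$. By (5), $\theta I\le(\kappa-1)\Psi(P)^{-1}$. Therefore
$$\begin{aligned}
\Psi(P')^{-1}&\le e^\epsilon P^{-1}-e^{-\epsilon}\theta I=e^\epsilon\big[\Psi(P)^{-1}+(1-e^{-2\epsilon})\theta I\big]\\
&\le e^\epsilon\big[1+2\epsilon(\kappa-1)\big]\Psi(P)^{-1}\le e^{(2\kappa-1)\epsilon}\Psi(P)^{-1}.
\end{aligned}$$
Again the argument is symmetric. ∎

The next result is the nominal convergence theorem for the pair $(\sqrt bA,\sqrt bB)$. For invertible $A$ and under observability it is contained in [7], [8], and we need it without these restrictions. The proof follows a random walk on the graph, an idea used for gossip filters in [17].

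**Proposition 4.3.** Let $b\ge1$ and $b\varrho^2<1$. Every orbit of $\mathbf U_{t+1}=b\,r(\mathbf U_t)$ converges geometrically to the same fixed point $\bar{\mathbf U}(b)$.

*Proof.* We first prove that each orbit is bounded. Put $A_b=\sqrt bA$ and $B_b=\sqrt bB$. Then $U_{j,s+1}=A_bZA_b^\top+B_bB_b^\top$, where $Z^{-1}=\sum_lw_{lj}(U_{l,s}^{-1}+S_l)$. For any $x$, the vectors $z=ZA_b^\top U_{j,s+1}^{-1}x$ and $\omega=B_b^\top U_{j,s+1}^{-1}x$ satisfy
$$x=A_bz+B_b\omega,\qquad x^\top U_{j,s+1}^{-1}x=\|\omega\|^2+\sum_lw_{lj}\,z^\top(U_{l,s}^{-1}+S_l)z. \tag{16}$$

Fix $k$, $t$ and $x$. Run a Markov chain backward from $k_t=k$, with $\Pr(k_s=l\mid k_{s+1}=j)=w_{lj}$. Applying (16) along the chain produces random vectors with $z_t=x$ and $z_{s+1}=A_bz_s+B_b\omega_s$, such that
$$x^\top U_{k,t}^{-1}x=\mathbb E[\mathcal J],\qquad \mathcal J=z_0^\top U_{k_0,0}^{-1}z_0+\sum_{s=0}^{t-1}\big(\|\omega_s\|^2+z_s^\top S_{k_s}z_s\big).$$

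Let $\Pi$ be the spectral projector of $A_b$ for the eigenvalues in the open unit disk. We have
$$\Pi x=A_b^t\Pi z_0+\sum_{s<t}A_b^{t-1-s}\Pi B_b\omega_s,$$
and $A_b^j\Pi$ decays geometrically. Hence $\|\Pi x\|^2\le a_1\mathcal J$ on every path, with $a_1$ independent of $t$ and $x$.

From $k$ the chain can reach a closed communicating class, and this class equals $\mathcal R_j$ for each of its members $j$. Since $w_{ll}>0$, there is a fixed walk from $k$, of some length $m$ and probability $p>0$, that spends $n$ consecutive steps at each node of $\mathcal R_j$. Let $t\ge m$, and let $k_{t-1},\dots,k_{t-m}$ follow this walk.

Consider any solution of $z_{s+1}=A_bz_s+B_b\omega_s$ with $\omega_s=0$ and $S_{k_s}z_s=0$ for $t-m\le s<t$. For each $l\in\mathcal R_j$, it enters the unobservable subspace of $(A,S_l)$ and stays there. So $z_t$ is unobservable for $(A,\sum_{l\in\mathcal R_j}S_l)$. Since $b\varrho^2<1$, it follows that $(I-\Pi)z_t=0$.

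Thus, as linear functions of $(z_{t-m},\omega_{t-m},\dots,\omega_{t-1})$, the vector $(I-\Pi)z_t$ vanishes whenever all the $\omega_s$ and $S_{k_s}^{1/2}z_s$ do. Hence $\|(I-\Pi)x\|^2\le a_2\mathcal J$ on the chosen event, where $a_2$ does not depend on $t$ or $x$. Consequently
$$x^\top U_{k,t}^{-1}x\ge\frac{p\,\|x\|^2}{2(a_1+a_2)},\qquad t\ge m,$$
and the orbit is bounded.

Any two bounded orbits satisfy the hypothesis of Proposition 4.2(a) with a common $\lambda<1$, and multiplication by $b$ preserves $d$. Comparing an orbit with its shift shows that it converges geometrically, and its limit is a fixed point. Comparing two orbits shows that their limits agree. ∎

For $b\ge 1$ with $b\varrho^2<1$, define
$$\lambda(b)=\min\{\lambda\ge0:\ (1-\lambda)\,r_k(\bar{\mathbf U}(b))\le Q\ \text{ for all }k\}<1.$$
This number is nondecreasing in $b$, because $r$ is monotone. Our explicit condition on the tolerance is
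$$\kappa\varrho^2<1\quad\text{and}\quad(2\kappa-1)\lambda(\kappa)<1. \tag{17}$$
A *steady state* is a fixed point of the recursion for $\mathbf V_t$. We can now state the main result.

**Theorem 4.1.** Consider Algorithm 1. Put $b=\kappa$ for the Euclidean rule and $b=\kappa_n$ for the normalized rule. Assume that $b\varrho^2<1$, which holds for every $c>0$ if $\varrho=0$.

1. For all initial matrices, $\mathbf V_t$ is bounded, the recursion (11) is exponentially stable, and $\sup_t\overline{\mathrm{MSD}}^{\,*}_t<\infty$. A steady state exists.

2. The sequence $\mathbf V_t$ converges in each of the following cases:
   - (a) the rule is normalized;
   - (b) the rule is Euclidean and (17) holds;
   - (c) the rule is Euclidean and $\mathbf V_0$ is a steady state.

   In cases (a) and (b), the steady state is unique and attracts every orbit geometrically.

3. In each of these cases, $\overline{\mathrm{MSD}}^{\,*}_t$ converges to a finite limit. If the least favorable model settles, Property (C) holds as well.

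4. If (17) holds, the least favorable model settles for every $V_0>0$.

*Proof.* *Part 1.* Start the recursion of Proposition 4.3 at $\mathbf U_0=\mathbf V_0$. Monotonicity and (5) give $Q\le V_{k,t}\le U_{k,t}$ for $t\ge1$, so $\mathbf V_t$ is bounded. For the same reasons, the continuous map $\mathbf V_t\mapsto\mathbf V_{t+1}$ preserves the compact convex set $\{\mathbf V: Q\le V_k\le\bar U_k(b)\text{ for all }k\}$. Brouwer's theorem gives a steady state.

By boundedness, there is $\lambda_0\in(0,1)$ such that $AZ_{k,t}A^\top\le\lambda_0P_{k,t+1}\le\lambda_0V_{k,t+1}$ for all $k$ and $t$. Hence $A^\top V_{k,t+1}^{-1}A\le\lambda_0Z_{k,t}^{-1}$. Take any vectors $\xi_l$, and put $z=Z_{k,t}\sum_lw_{lk}V_{l,t}^{-1}\xi_l$. The Cauchy–Schwarz inequality and $\sum_lw_{lk}V_{l,t}^{-1}\le Z_{k,t}^{-1}$ give
$$z^\top Z_{k,t}^{-1}z=\sum_lw_{lk}z^\top V_{l,t}^{-1}\xi_l\le\big(z^\top Z_{k,t}^{-1}z\big)^{1/2}\Big(\sum_lw_{lk}\xi_l^\top V_{l,t}^{-1}\xi_l\Big)^{1/2}.$$
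Therefore $(Az)^\top V_{k,t+1}^{-1}(Az)\le\lambda_0\max_l\xi_l^\top V_{l,t}^{-1}\xi_l$. The matrices $V_{k,t}$ are uniformly bounded above and below, so for some constant $a$,
$$\|\mathcal A_{t+j-1}\cdots\mathcal A_t\|\le a\lambda_0^{j/2}\quad\text{for all }t,j. \tag{18}$$
The matrices $\mathcal B_t$ are bounded. Now (4), (11), (18) and the triangle inequality in $L^2$ bound $\overline{\mathrm{MSD}}^{\,*}_t$ uniformly in $t$.

*Part 2.* Case (a) is Proposition 4.3, and case (c) is immediate. In case (b), choose $\lambda'$ with $\lambda(\kappa)<\lambda'<1/(2\kappa-1)$. We have $r(\mathbf V_t)\le r(\mathbf U_t)\to r(\bar{\mathbf U}(\kappa))$. So every orbit eventually satisfies $(1-\lambda')r_k(\mathbf V_t)\le Q$ for all $k$. By Proposition 4.2, the distance between any two orbits eventually shrinks by the factor $(2\kappa-1)\lambda'<1$ at each step. Convergence and uniqueness follow as in Proposition 4.3.

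*Part 3.* The matrices $\mathcal A_t$ and $\mathcal B_t$ converge to limits $\bar{\mathcal A}$ and $\bar{\mathcal B}$. By (18), $\bar{\mathcal A}$ is Schur stable. For $t\ge m$, let
$$\zeta_{t,m}=\sum_{j=1}^m\bar{\mathcal A}^{j-1}\bar{\mathcal B}u_{t-j}.$$
By (4) and (18), there is $a'$ independent of $m$ such that
$$\limsup_{t\to\infty}\,\sup_{\mathbb M_c}\|\tilde\chi_t-\zeta_{t,m}\|_{L^2}\le a'\lambda_0^{m/2}.$$

As the model ranges over $\mathbb M_c$, the laws of $(u_{t-m},\dots,u_{t-1})$ are exactly those in which each of the $m$ vectors has cost at most $c$ given the preceding ones in the block. Indeed, dropping the earlier past does not increase the cost. Conversely, any such block can be extended with independent nominal noise.

It follows that $\sup_{\mathbb M_c}\|\zeta_{t,m}\|_{L^2}$ does not depend on $t$. So the upper and lower limits of $(N\,\overline{\mathrm{MSD}}^{\,*}_t)^{1/2}$ differ by at most $2a'\lambda_0^{m/2}$. Letting $m\to\infty$ proves convergence.

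Suppose now that the least favorable model settles. Then $\mathcal F_t$ and $\mathcal G_t$ are uniformly bounded and converge. The limit $\bar{\mathcal F}$ is block triangular with Schur stable diagonal blocks, so the Lyapunov equation in (C) has a unique solution $\bar{\mathcal Q}$. Choose coordinates and a number $\tau$ with $\|\bar{\mathcal F}\|^2<\tau<1$. Given $\epsilon>0$, there is $t_0$ such that, for $t_0\le t\le T-t_0$,
$$\|\mathcal F_t\|^2\le\tau,\qquad\|\mathcal F_t\bar{\mathcal Q}\mathcal F_t^\top+\mathcal G_t\mathcal G_t^\top-\bar{\mathcal Q}\|\le\epsilon.$$
On this interval,
$$\|\mathcal Q_t-\bar{\mathcal Q}\|\le\tau^{t-t_0}\|\mathcal Q_{t_0}-\bar{\mathcal Q}\|+\frac{\epsilon}{1-\tau}.$$
The matrix $\mathcal Q_{t_0}$ is bounded uniformly in $T$, so (C) follows.

*Part 4.* Start $\mathbf U_{t+1}=\kappa\,r(\mathbf U_t)$ at $U_{k,0}=V_0$. Since $S_{tot}\ge S_l$ for all $l$, induction shows that the centralized matrices satisfy $V_t\le U_{k,t}$ and $P_{t+1}\le r_k(\mathbf U_t)$ for every $k$. The recursion (6) is the case of a single node. Hence the argument of Part 2(b) shows that it converges, and its limit satisfies $(1-\lambda(\kappa))\bar P\le Q$.

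By (7), $\bar F\bar V\bar F^\top\le\lambda(\kappa)\bar P$, or equivalently $\bar F^\top\bar P^{-1}\bar F\le\lambda(\kappa)\bar V^{-1}$. Thus
$$\bar J\bar P\bar J^\top=\bar V\bar F^\top\bar P^{-1}\bar F\bar V\le\lambda(\kappa)\bar V\le\kappa\lambda(\kappa)\bar P.$$
Condition (17) implies $\kappa\lambda(\kappa)<1$. So $\bar J$ is Schur stable, and Proposition 4.1 applies. ∎

**Corollary 4.1.** Consider Algorithm 1 with either rule and any positive definite initial matrices. Property (C) holds whenever (17) does. If $\varrho<1$, this includes all sufficiently small $c>0$. If $\varrho\ge1$, Property (C) holds for no $c>0$.

*Proof.* The first assertion follows from Theorem 4.1 and $\kappa_n\le\kappa$. If $\varrho<1$, fix $b_0>1$ with $b_0\varrho^2<1$. Then (17) holds when $\kappa\le b_0$ and $(2\kappa-1)\lambda(b_0)<1$. This covers all small $c$, because $\kappa\to1$ as $c\to0$.

If $\varrho\ge1$, there are a node $k$ and a complex vector $z\ne0$ with $Az=\nu z$, $|\nu|\ge1$, and $S_lz=0$ for all $l\in\mathcal R_k$. For each $j\in\mathcal R_k$,
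$$AZ_{j,t}\sum_lw_{lj}V_{l,t}^{-1}z=AZ_{j,t}\sum_lw_{lj}(V_{l,t}^{-1}+S_l)z=\nu z.$$
The matrix $\mathcal A_t$ is block triangular with respect to $\mathcal R_k$ and its complement. Hence $\nu$ is an eigenvalue of every $\mathcal F_t$, and of any limit of these matrices. ∎

### B. Guaranteed performance under arbitrary deviations

The matrix $V_{k,t}$ comes from a local, one-step game, so it is not evident that it says anything about the actual error. We show that it does, at every tolerance. Using relative entropy as a budget is standard in centralized robust control [18]. The difficulty here is to carry the budget through the diffusion step.

Let $h_+(s)=h(\max(s,1))$, a convex nondecreasing function. Let $\sigma_1\ge\sigma_2\ge\cdots$ denote the eigenvalues of a symmetric matrix. For a square-integrable random vector $\xi\in\mathbb R^n$, a matrix $V>0$ and $1\le j\le n$, define
$$\Delta_j(\xi,V)=\sum_{i=1}^jh_+\Big(\sigma_i\big(V^{-1/2}\,\tilde{\mathbb E}[\xi\xi^\top]\,V^{-1/2}\big)\Big).$$
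This quantity vanishes exactly when $\tilde{\mathbb E}[\xi\xi^\top]\le V$. We use three classical facts [19, Chs. II–III].

- If $L$ has orthonormal rows, then $\sigma_i(LML^\top)\le\sigma_i(M)$.
- For $M\ge0$, the sum $\sigma_1(M)+\dots+\sigma_i(M)$ is the maximum of $\operatorname{tr}(\Pi M)$ over orthogonal projectors $\Pi$ of rank at most $i$.
- Let $s,s'\in\mathbb R^j$ be nonincreasing, with each initial partial sum of $s$ at most that of $s'$. Then $\sum_if(s_i)\le\sum_if(s_i')$ for every convex nondecreasing $f$.

**Proposition 4.4.** Let $\xi$ be square integrable and $\mathcal P$-measurable, let $V>0$, and let $P=FVF^\top+GG^\top>0$ be $n\times n$. If $\mathcal D(u|\mathcal P)<\infty$, then
$$\Delta_j(F\xi+Gu,P)\le\Delta_j(\xi,V)+\mathcal D(u|\mathcal P).$$

*Proof.* After changes of coordinates, we may take $V=P=I$. Let the $j$ orthonormal rows of $L$ be leading eigenvectors of the second moment of $F\xi+Gu$. Let $L'$ have $j$ orthonormal rows whose span contains the rows of $LF$. Then
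$$L(F\xi+Gu)=\big[\,LFL'^\top\;\;LG\,\big]\begin{bmatrix}L'\xi\\u\end{bmatrix},$$
and the first matrix on the right has orthonormal rows.

Let $X$ be the second moment of $L'\xi$. Obtain $X'$ from $X$ by raising to 1 every eigenvalue below 1. Then $\operatorname{tr}h(X')=\operatorname{tr}h_+(X)\le\Delta_j(\xi,I)$. Write $M$ for the second moment of $(L'\xi,u)$. With $U$ and $U^\circ$ as in (3),
$$M':=\begin{bmatrix}X'&Y\\Y^\top&U\end{bmatrix}\ \ge\ M=\begin{bmatrix}X&Y\\Y^\top&U\end{bmatrix}\ \ge\ \begin{bmatrix}0&0\\0&U^\circ\end{bmatrix}.$$
The last inequality holds because its right side is the mean conditional covariance given $\mathcal P$. Hence $U-Y^\top X'^{-1}Y\ge U^\circ>0$, and (3) gives
$$\operatorname{tr}h(M')=\operatorname{tr}h(X')+\operatorname{tr}U-q-\log\det(U-Y^\top X'^{-1}Y)\le\Delta_j(\xi,I)+\mathcal D(u|\mathcal P).$$
Finally, the first classical fact gives $\Delta_j(F\xi+Gu,I)\le\operatorname{tr}h_+(M')\le\operatorname{tr}h(M')$. ∎

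The usual consistency theorem for covariance intersection [4] is the case of the next result in which the right side is zero. The eigenvalue comparison in the proof is a form of the classical majorization of a positive block matrix by its diagonal blocks.

**Proposition 4.5.** Let $\xi_1,\dots,\xi_N$ be square integrable, with any joint law. Let $\Sigma_l>0$, $w_l\ge0$ and $\sum_lw_l=1$. Put $Z=(\sum_lw_l\Sigma_l^{-1})^{-1}$ and $\zeta=Z\sum_lw_l\Sigma_l^{-1}\xi_l$. Then
$$\Delta_j(\zeta,Z)\le\sum_lw_l\,\Delta_j(\xi_l,\Sigma_l).$$

*Proof.* Put $\xi_l'=\Sigma_l^{-1/2}\xi_l$ and $\zeta'=Z^{-1/2}\zeta$, with second moments $M_l$ and $M$. With $O_l=\sqrt{w_l}\,Z^{1/2}\Sigma_l^{-1/2}$, we have
$$\zeta'=\sum_lO_l\sqrt{w_l}\,\xi_l',\qquad\sum_lO_lO_l^\top=I.$$
Let $\Pi$ be an orthogonal projector of rank at most $i$. Let $\Pi_l$ be the orthogonal projector onto the range of $O_l^\top\Pi$. It has rank at most $i$, and $\Pi O_l=\Pi O_l\Pi_l$. The block row $[O_1\cdots O_N]$ has norm one, so
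$$\|\Pi\zeta'\|^2=\Big\|\Pi\sum_lO_l\sqrt{w_l}\,\Pi_l\xi_l'\Big\|^2\le\sum_lw_l\|\Pi_l\xi_l'\|^2.$$
Take expectations and maximize over $\Pi$. The second classical fact yields
$$\sum_{m\le i}\sigma_m(M)\le\sum_{m\le i}\sum_lw_l\,\sigma_m(M_l),\qquad i=1,\dots,n.$$
The third fact with $f=h_+$, followed by the convexity of $h_+$, proves the claim. ∎

**Theorem 4.2.** Run Algorithm 1 with any $c>0$ and with $V_{k,0}\ge V_0$ for all $k$. No assumption on $\varrho$ is made. The following bounds hold for every model in $\mathbb M_c$.

1. For the Euclidean rule, every horizon $T$, and every probability vector $\pi$ with $W\pi=\pi$,
$$\sum_{t=0}^T\sum_k\pi_k\theta_{k,t}\,\mathrm{MSD}_{k,t+1}\ \le\ \sum_{t=0}^T\sum_k\pi_k\theta_{k,t}\operatorname{tr}V_{k,t+1}. \tag{19}$$

2. For the normalized rule, at every node and time,
$$\tilde{\mathbb E}[\tilde x_{k,t}\tilde x_{k,t}^\top]\le\mu V_{k,t},\qquad \mu=n-(n-1)\frac{\log\kappa_n}{\kappa_n-1}\in[1,n]. \tag{20}$$

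For each $n$ and $c$, neither the factor 1 in (19) nor the factor $\mu$ in (20) can be lowered uniformly over nominal models.

*Proof.* We treat the three lines of (10) in turn.

- The first falls under Proposition 4.4, with cost $\mathcal D(v_t|\mathcal P_t)$, because $\Sigma_{l,t}(V_{l,t}^{-1}+S_l)\Sigma_{l,t}=\Sigma_{l,t}$.
- The second falls under Proposition 4.5.
- The third falls under Proposition 4.4, with cost $\mathcal D(w_t|\mathcal P_t,v_t)$.

By the chain rule and (2), the two costs add up to at most $c$. Therefore
$$\Delta_j(\tilde x_{k,t+1},P_{k,t+1})\le\sum_lw_{lk}\,\Delta_j(\tilde x_{l,t},V_{l,t})+c. \tag{21}$$

*Part 1.* Put $\delta_{k,t}=\Delta_n(\tilde x_{k,t},V_{k,t})$. Abbreviate $P=P_{k,t+1}$, $V=V_{k,t+1}$ and $\theta=\theta_{k,t}$, and let $M$ be the second moment of $\tilde x_{k,t+1}$. Raising to 1 the eigenvalues of $P^{-1/2}MP^{-1/2}$ that lie below 1 gives a matrix $M'\ge M$ with
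$$\operatorname{tr}h(P^{-1}M')=\Delta_n(\tilde x_{k,t+1},P).$$
Since $V^{-1}=P^{-1}-\theta I$,
$$\delta_{k,t+1}\le\operatorname{tr}h(V^{-1}M')=\operatorname{tr}h(P^{-1}M')-\theta\operatorname{tr}M'+\log\det(P^{-1}V).$$
The equation $\gamma(P,\theta)=c$ says that $\log\det(P^{-1}V)=\theta\operatorname{tr}V-c$. Using (21) and $\operatorname{tr}M\le\operatorname{tr}M'$, we obtain
$$\delta_{k,t+1}+\theta_{k,t}\big(\mathrm{MSD}_{k,t+1}-\operatorname{tr}V_{k,t+1}\big)\le\sum_lw_{lk}\delta_{l,t}.$$
Multiply by $\pi_k$ and sum over $k$ and $t$. The terms in $\delta$ telescope because $W\pi=\pi$. Since $\delta_{k,0}=0$ and $\delta_{k,T+1}\ge0$, this proves (19).

*Part 2.* The value of $\mu$ gives
$$h(\kappa_n\mu)-h(\mu)=(\kappa_n-1)\mu-\log\kappa_n=c.$$
The bound (20) holds at $t=0$. If it holds at time $t$, then (21) with $j=1$ gives
$$\Delta_1(\tilde x_{k,t+1},P_{k,t+1})\le h(\mu)+c=h(\kappa_n\mu).$$
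So the second moment of $\tilde x_{k,t+1}$ is at most $\kappa_n\mu P_{k,t+1}=\mu V_{k,t+1}$.

*Sharpness of (19).* Take $A=0$. Let the $w_t$ be independent with law $\mathcal N(0,B^{-1}\Psi(Q)B^{-\top})$, and leave $v_t$ nominal. The cost is $c$, and (19) is an equality.

*Sharpness of (20).* Choose $f,g\ge0$ with $f^2=(\mu-1)/(\kappa_n\mu-1)$ and $f^2+g^2=1$. Take
$$N=1,\quad C=0,\quad B=I,\quad A=f\kappa_n^{-1/2}I,\quad V_{1,0}=V_0=(\kappa_n/g^2)I.$$
This is a steady state. The first coordinates $\xi_t$ of $V_0^{-1/2}\tilde x_{1,t}$ and $\omega_t$ of $w_t$ satisfy $\sqrt{\kappa_n}\,\xi_{t+1}=f\xi_t+g\omega_t$.

Let $(\xi,\omega)$ be centered Gaussian with covariance $I+(\kappa_n\mu-1)[f\;\,g]^\top[f\;\,g]$. Then $\xi$ has variance $\mu$, and $f\xi+g\omega$ has variance $\kappa_n\mu$. Draw $\omega_t$ from the law of $\omega$ given $\xi=\xi_t$, and leave all other noises nominal.

The variance of $\xi_t$ obeys a nondecreasing affine recursion with positive constant term and fixed point $\mu$. It starts at $1\le\mu$, so it stays at most $\mu$ and tends to $\mu$. The cost is nondecreasing in this variance. By the chain rule, it equals $h(\kappa_n\mu)-h(\mu)=c$ at variance $\mu$. So the model lies in $\mathbb M_c$ and attains the factor $\mu$ in the limit. ∎

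**Remark 1.** If $W$ is irreducible, all the $\pi_k$ are positive. If it is doubly stochastic, we may take $\pi_k=1/N$. The factor $\mu$ depends only on $n$ and $c$, and tends to 1 as $c\to0$.

## V. Example

Consider the path $1-2-3-4$, with
$$A=\begin{bmatrix}0&4\\4&0\end{bmatrix},\quad B=I,\quad C_1=[1\;\,0],\quad C_2=C_3=0,\quad C_4=[0\;\,1],\quad D_k=1.$$
Let $V_0=V_{k,0}=I$. Use the consensus weights of [1] with parameter $1/3$. Thus every edge has weight $1/3$, with $w_{11}=w_{44}=2/3$ and $w_{22}=w_{33}=1/3$.

Here $S_1=S_2=\operatorname{diag}(1,0)$ and $S_3=S_4=\operatorname{diag}(0,1)$. The pair $(A,B)$ is reachable, and the state is observable from every neighborhood. So the hypotheses of [1, Proposition 4.4] hold.

**Proposition 5.1.** In this example, the following hold for every $c>0$.

1. For the scalar-weight filter (8)–(9), under the least favorable model,
$$\overline{\mathrm{MSD}}_t\ge\tfrac14\,(16/9)^{t-1},\qquad1\le t\le T.$$

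2. For Algorithm 1 with the normalized rule, Property (C) holds, $\overline{\mathrm{MSD}}^{\,*}_t$ converges, and
$$\overline{\mathrm{MSD}}^{\,*}_t\le\mu\kappa_2(600\kappa_2+46)\quad\text{for all }t.$$

*Proof.* *Part 1.* By induction, all the $V_{k,t}$ are diagonal. Thus $\Sigma_{l,t}V_{l,t}^{-1}$ is diagonal and positive, with entry 1 in the coordinate that $\mathcal N_l$ does not measure. Hence $\mathcal A_t$ is entrywise nonnegative.

The entry of $\mathcal A_t$ from coordinate 2 of node 2 to coordinate 1 of node 3 equals $4/3$. So does the entry in the opposite direction. The coefficient of $w_0$ in $\tilde\chi_t$ is $\mathcal A_{t-1}\cdots\mathcal A_1(\mathbf 1\otimes I)$, which therefore has an entry of at least $(4/3)^{t-1}$. By Proposition 4.1, the noise has covariance at least $I$ given $x_0$. Hence $\tilde{\mathbb E}\|\tilde\chi_t\|^2\ge(16/9)^{t-1}$.

*Part 2.* Since $S_{tot}=I$, the centralized filter has $V_t=s_tI$, where
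$$s_{t+1}=\kappa_2\,\frac{17s_t+1}{s_t+1}.$$
This map is increasing and bounded, so $s_t$ converges. Also $J_t=s_tA^\top/(17s_t+1)$ has norm below $4/17$. By Proposition 4.1, the least favorable model settles for every $c$. As $\varrho=0$, Theorem 4.1 gives both convergence claims.

For the bound, $Z_{2,t}^{-1}\ge\operatorname{diag}(2/3,1/3)$ gives $V_{2,t}\le\kappa_2\operatorname{diag}(49,25)$ for all $t$. It follows that $Z_{1,t}^{-1}\ge\operatorname{diag}(1,1/(75\kappa_2))$, and so $V_{1,t}\le\kappa_2\operatorname{diag}(1200\kappa_2+1,17)$. Nodes 3 and 4 are symmetric to nodes 2 and 1. Averaging the traces in (20) gives the result. ∎

The proof in [1] infers that $(W^\top\otimes I)\mathcal M$ is Schur stable from the stability of the blocks of a block diagonal matrix $\mathcal M$. This is the step that fails. In the example, nodes 2 and 3 keep passing each other the error component that the receiver does not measure.

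## VI. Conclusions

Local observability and a small tolerance do not make the scalar-weight robust diffusion filter stable. With information weights and positive self-weights, detectability from the sensors that reach each node is the exact condition for a stable least favorable steady state at small tolerances. Under the corresponding observability condition, the worst error over the full ambiguity set converges at every tolerance, either with the normalized rule or from a steady state. With consistent initial covariances, the computed matrices bound the actual errors with sharp constants. We have not determined the global behavior of the Euclidean recursion when (17) fails.
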